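# Surprise and Diversity Determine the Price of Adversarial Transitions in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) in which an adversary picks both losses and transitions, and the transitions are revealed after each episode. Known polynomial-time guarantees charge the total distance of the transitions from a fixed model, or charge $\sqrt{TV}$ for a total movement $V$ over $T$ episodes. We show that an efficient learner needs to pay for only two things. The *surprise* $E$ is the total error of an arbitrary forecast of the transitions. The *diversity* $N$ is the largest number of forecasts that are pairwise more than $S^{-1/2}$ apart, where $S$ bounds the numbers of states and actions.

Our algorithm, Lifted Online Mirror Descent (LOMD), runs in polynomial time and has regret $\widetilde{\mathcal O}(L\sqrt{NT}+LE)$ against every history-dependent policy, where $L$ is the horizon. There is no discretization error. Thus a predictable corruption of order $S^{-1/2}$ in *every* episode is free, and drift within a region of that size costs $V$ instead of $\sqrt{TV}$. Under bandit feedback on the losses we obtain $\widetilde{\mathcal O}(\sqrt{LSANT}+LE)$ with $A$ actions, measuring diversity at scale $S^{-1-\delta}$ for any fixed $\delta>0$. Against history-dependent policies, both scale exponents are unconditionally optimal. Under standard hardness assumptions, both terms of the full-feedback bound are optimal for efficient learners, even against Markov policies.

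## 1 Introduction

In an adversarial MDP, an agent faces a new environment in each episode and competes with the best fixed policy. If only the losses change, efficient algorithms achieve $\widetilde{\mathcal O}(\sqrt T)$ regret (Zimin & Neu, 2013). If the transitions also change and are revealed afterwards, this rate remains statistically attainable against Markov policies, but becomes computationally hard (Abbasi-Yadkori et al., 2013; Liu et al., 2022).

Efficient guarantees must therefore depend on some index of the adversary's maliciousness. Jin et al. (2023) obtain $\widetilde{\mathcal O}(\sqrt T+C^{\mathsf P})$, where $C^{\mathsf P}$ is the total distance of the transitions from one nominal model. Our starting point is the paper on Smoothed Online Mirror Descent (Anonymous, n.d.; henceforth SOMD), which asks whether other indexes are more appropriate. It lets the nominal model move, and obtains roughly
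$$\sqrt{T\big(1+\overline D^{\mathsf P}_f\big)}+\overline C^{\mathsf P}_f .$$
Here $\overline C^{\mathsf P}_f$ is the distance of the transitions from a smoothed sequence, and $\overline D^{\mathsf P}_f$ is the movement of that sequence.

These two terms conflict. A smoothed sequence that stays still suffers linear regret from a persistent oscillation, however small. One that follows the oscillation loses the $\sqrt T$ rate through its movement. This leaves two questions. *Must an efficient learner pay for changes that it can anticipate? If not, how large can those changes be?*

**Original Contributions.**

- In Section 3, we introduce surprise and diversity. We represent the changing occupancy measures of a comparator by one fixed vector.
- In Section 4, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(L\sqrt{NT}+LE)$, which knows neither $N$ nor $E$. It attains the $\sqrt T$ rate on instances where $C^{\mathsf P}$ is linear in $T$ and the SOMD bound grows at least as $T^{3/4}$ for every smoothing function.
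- In Section 5, we extend the result to bandit feedback on the losses.
- In Section 6, we prove lower bounds. Against history-dependent comparators, predictable changes stop being free at size $S^{-1/2}$ under full feedback and at size $S^{-1}$ under bandit feedback, up to factors $S^{o(1)}$. We also show that efficient learners must pay both $L\sqrt{NT}$ and $LE$.

## 2 Problem Formulation

**Setting.** The state space $\mathcal X$ has layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$. The action set $\mathcal A$ has size $A$. We set $S:=\max\{|\mathcal X|,A\}\ge2$ and $\mathcal Z:=(\mathcal X\setminus\{x_L\})\times\mathcal A$. An *edge* of layer $k$ is a triple $(x,a,x')\in\mathcal X_k\times\mathcal A\times\mathcal X_{k+1}$. There are at most $S^3$ edges, and a transition model is a function on them.

**Notation and Definitions.** For a function $f$ on edges, let
$$\|f\|_{(k)}:=\max_{(x,a)\in\mathcal X_k\times\mathcal A}\ \sum_{x'}|f(x,a,x')|,\qquad \|f\|:=\sum_{k=0}^{L-1}\|f\|_{(k)} .$$
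This is the norm underlying the corruption $C^{\mathsf P}=\min_P\sum_t\|P_t-P\|$ and the variation $V=\sum_{t\ge2}\|P_t-P_{t-1}\|$. A *monomial* $J$ is a set of edges from distinct layers. Its degree is $|J|$, and $f^J:=\prod_{e\in J}f(e)$, with $f^\emptyset=1$.

**Interaction Protocol.** An oblivious adversary fixes transition models $P_t$ and losses $\ell_t:\mathcal Z\to[0,1]$. Before episode $t$, the learner holds a *forecast* $\widehat P_t$, which is a transition model. It plays a policy $\pi_t$ under $P_t$ and then observes $P_t$. It observes all of $\ell_t$ under *full feedback*, and only the losses along its trajectory under *bandit feedback*.

The forecasts form any sequence that does not depend on the learner's randomness. If they are computed from $P_1,\dots,P_{t-1}$, this is exactly the protocol of SOMD. In that case we discard the first episode, at a cost of at most $L$. Forecasts may also use side information. We call the transitions *announced* if $\widehat P_t=P_t$.

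**Occupancy Measures.** A policy may depend on all earlier states and actions of the episode. We view a trajectory $\tau$ as a set of $L$ edges, and write $\pi(\tau)$ for the product of its action probabilities. The probability of visiting $z\in\mathcal Z$ is
$$q^{P,\pi}(z)=\sum_{\tau\text{ visits }z}\pi(\tau)P^\tau .$$
These vectors form the usual flow polytope $\Delta(P)$. Each $q\in\Delta(P)$ is realized by the Markov policy $\pi^q(a|x)\propto q(x,a)$. We use the standard bound, reproved in Appendix A,
$$\|q^{P,\pi}-q^{P',\pi}\|_1\le L\|P-P'\|. \tag{1}$$

**Learning Objectives.** The regret is
$$\mathcal R_T(\pi^\circ):=\mathbb E\sum_{t=1}^T\langle q^{P_t,\pi_t}-q^{P_t,\pi^\circ},\ell_t\rangle .$$
Our algorithms play Markov policies and compete with all history-dependent ones. Our lower bounds allow history-dependent learners. As is customary, we treat entropy projections of polynomial size as exact polynomial-time operations.

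## 3 Surprise, Diversity and Lifted Occupancies

**The Two Indexes.** The *surprise* is
$$E:=\sum_{t}e_t,\qquad e_t:=\|P_t-\widehat P_t\| .$$
The *diversity* $N_r$ is the largest number of forecasts whose pairwise distances all exceed $r$. It ignores the order of the forecasts and how fast they change.

Running a separate learner on each ball of radius $r$ gives regret of order $\sqrt{N_rT}+rT+E$. To obtain a $\sqrt T$ rate this way one needs $r\approx T^{-1/2}$, and at that scale $N_r$ can be as large as $T$. We remove the term $rT$ already at $r=S^{-1/2}$.

**Example 3.1** (Corruption). For $2^j<t\le2^{j+1}$, forecast the average of $P_1,\dots,P_{2^j}$. This average is within $C^{\mathsf P}/2^j$ of the nominal model. Hence $N_r\le1+\log_2T$ and $E\le(2+\log_2T)C^{\mathsf P}$.

**Example 3.2** (Drift). The forecast $\widehat P_t=P_{t-1}$ has $E=V$. Suppose the transitions move arbitrarily in a set of diameter $r=S^{-1/2}$, by at most $T^{-1/2}$ per episode. Then $N_r=1$ and $E\le\sqrt T$.

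For instance, one probability may equal $\frac12+\frac r4\sin(t/\sqrt T)$, with one other probability compensating. Then $C^{\mathsf P}=\Omega(rT)$. In each of the $\Theta(\sqrt T)$ periods, a smoothed sequence either moves by $r/8$ or accumulates error $\Omega(r\sqrt T)$. So every smoothing function has $\overline C^{\mathsf P}_f+(T\overline D^{\mathsf P}_f)^{1/2}=\Omega(rT^{3/4})$.

**Example 3.3** (Observed conditions). Let each announced model be a $\lambda$-Lipschitz function of $\omega_t\in[0,1]^m$, with the sup norm on $\omega_t$, plus an arbitrary perturbation of norm at most $r/4$. Then $E=0$ and $N_r\le(1+2\lambda/r)^m$. Both $C^{\mathsf P}$ and $V$ may be linear in $T$.

Diversity can also be measured on the true transitions, whatever the forecaster.

**Lemma 3.1.** *Let $N'$ be the diversity of $P_1,\dots,P_T$ at scale $r/2$. Forecasts with surprise $E$ can be converted online into forecasts with surprise at most $2E+2LN'$ and with $N_r\le N'+1$.*

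**Lifted Occupancies.** The occupancy of a fixed comparator changes with $P_t$. It is, however, a polynomial in $P_t$, and the coefficients of this polynomial do not change.

**Lemma 3.2** (Lifting). *Let $K\ge0$ be a function on edges with $\|K\|_{(k)}\le1$ for all $k$. For every policy $\pi$ there are coefficients $\theta^\pi(J,z)\in[0,1]$ such that, for every transition model $P$, every $f\ge0$ and every $j\ge0$,*
$$q^{P,\pi}(z)=\sum_J\theta^\pi(J,z)(P-K)^J, \tag{2}$$
$$\sum_{|J|=j}\sum_z\theta^\pi(J,z)f^J\le L\frac{\|f\|^j}{j!}. \tag{3}$$

Both lemmas are proved in Appendix A.

## 4 Lifted OMD under Full Feedback on Losses

**Algorithm Design.** LOMD keeps a list of centers. It assigns episode $t$ to the oldest center within distance $r$ of $\widehat P_t$. If there is none, $\widehat P_t$ becomes a new center. The episodes of each center are split into successive *runs* of planned lengths $n=1,2,4,\dots$.

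There are at most $N_r$ centers. A center with $T_i$ episodes only starts runs with $n\le T_i$. By Cauchy–Schwarz,
$$\sum_{\text{runs}}\sqrt n\le4\sum_i\sqrt{T_i}\le4\sqrt{N_rT}. \tag{4}$$

Each run uses a fresh copy of Algorithm 1, and we number its episodes consecutively. Its variables are $\theta(J,z)$, for $z\in\mathcal Z$ and monomials $J$ whose degree lies in a set $\mathcal D$. Let $d$ be the number of variables. Define
$$U_t:=\widehat P_t-K,\qquad(\Phi_t\theta)(z):=\sum_{|J|\in\mathcal D}U_t^J\,\theta(J,z),$$
$$D(\theta,\theta'):=\sum_{J,z}\frac1{\eta_{|J|}}\Big(\theta\log\frac{\theta}{\theta'}-\theta+\theta'\Big)(J,z).$$

---

**Algorithm 1: one run of Lifted Online Mirror Descent**

**Input:** base $K$, degrees $\mathcal D$, learning rates $(\eta_j)_{j\in\mathcal D}$, tolerance $\varepsilon$.

**Initialize:** $\widetilde\theta_1\equiv1/d$.

For each episode $t$ of the run:

1. Let $(\theta_t,q_t)$ minimize $D(\theta,\widetilde\theta_t)$ subject to $\theta\ge0$, $q\in\Delta(\widehat P_t)$ and $\|\Phi_t\theta-q\|_1\le\varepsilon$.
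2. Play $\pi_t=\pi^{q_t}$ and observe the feedback.
3. Set $\widetilde\theta_{t+1}(J,z)=\theta_t(J,z)\big(1-\eta_{|J|}U_t^J\ell_t(z)\big)$.

---

The vector $\theta_t$ need not be the coefficient vector of any policy. Step 1 only requires it to resemble a policy *at the current forecast*. This keeps the projection tractable, and it is the reason a forecast is needed.

Let $a_j:=\max\{S^j/j!,\,S^{2j/3}\}$, $b_j:=r^j/j!$ and $\Gamma:=\sum_{j\ge0}b_j\sqrt{a_j}$. A run of planned length $n$ takes its center as $K$, and uses
$$\mathcal D=\{j:a_j\le n\},\qquad\eta_j=\frac{\sqrt{a_j/n}}{2b_j},\qquad\varepsilon=\frac{L\Gamma}{\sqrt n}. \tag{5}$$

**Regret Analysis.**

**Theorem 4.1** (Regret of LOMD under full feedback). *For every $r\in(0,1]$, LOMD with parameters (5) runs in time polynomial in $S$ and $T$. For every history-dependent $\pi^\circ$,*
$$\mathcal R_T(\pi^\circ)\le\mathcal O\Big(e^{\frac32(r^2S)^{1/3}}L\sqrt{N_rT}\,\log(ST)\Big)+2LE .$$
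*In particular, $r=S^{-1/2}$ gives $\mathcal R_T(\pi^\circ)\le\widetilde{\mathcal O}(L\sqrt{N_rT})+2LE$.*

*Proof Sketch.* By (3), the comparator's coefficients of degree $j$ have total mass at most $La_j$. Their contribution to an occupancy has norm at most $Lb_j$. Learning them at their own rate costs about $Lb_j\sqrt{a_jn}$. If $a_j>n$, ignoring them costs at most $Lb_jn$, which is smaller. So only polynomially many monomials are needed, and the total cost of a run is about $L\Gamma\sqrt n$. Appendix B gives the complete proof. ∎

**Overall Regret Analysis.** The forecasts of Section 3 give bounds in the original revealed-transitions protocol.

**Corollary 4.2.** *Let $N$ be the diversity of $P_1,\dots,P_T$ at scale $S^{-1/2}$. With $\widehat P_t=P_{t-1}$, LOMD has regret*
$$\widetilde{\mathcal O}(L\sqrt{NT})+2LV .$$
*With the forecasts of Example 3.1, it has regret $\widetilde{\mathcal O}(L\sqrt T+LC^{\mathsf P})$.*

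The first bound is $\widetilde{\mathcal O}(L\sqrt T)$ throughout Example 3.2. The second recovers the guarantee of SOMD with average smoothing.

## 5 Lifted OMD under Bandit Feedback on Losses

**Algorithm Design.** With importance weighting, signed features cause a difficulty. They may cancel in the occupancy while their variances add up. We therefore expand around a base that lies below every forecast of the run.

Fix $\delta\in(0,1]$ and $r=\frac12S^{-1-\delta}$. A run with center $P^0$ and planned length $n$ uses
$$K=\max\{P^0-r,0\},\qquad\mathcal D=\{j:S^{\delta j}\le n\},\qquad\varepsilon=\frac{2L}{n},$$
$$\eta_j=\frac{\eta}{(2r)^j},\qquad\eta=\sqrt{\frac{L(1+\log d)}{|\mathcal Z|n}} .$$
The maximum is taken entrywise. Step 3 becomes
$$\widetilde\theta_{t+1}(J,z)=\theta_t(J,z)\exp\big(-\eta_{|J|}U_t^J\widehat\ell_t(z)\big),\qquad\widehat\ell_t(z)=\frac{\ell_t(z)\mathbb 1\{z\text{ is visited}\}}{q^{P_t,\pi_t}(z)+\eta}.$$
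This is the implicit-exploration estimator (Kocák et al., 2014), as used by SOMD.

**Regret Analysis.**

**Theorem 5.1** (Regret of LOMD under bandit feedback). *This version of LOMD runs in time polynomial in $S$ and $T^{1/\delta}$. For every history-dependent $\pi^\circ$,*
$$\mathcal R_T(\pi^\circ)\le\mathcal O\Big(\sqrt{\delta^{-1}L|\mathcal X|A\,N_rT\log(ST)}\Big)+4LE .$$

The proof is in Appendix C. For $N_r=1$ and fixed $\delta$, the first term matches the minimax rate for a single known transition model (Zimin & Neu, 2013), up to logarithms.

## 6 Lower Bounds

All proofs for this section are in Appendix D.

**The Scale.** The first result holds without computational assumptions.

**Theorem 6.1.** *Let $r\in(0,1]$, $k\ge1$ and $S\ge6k$. For each feedback model there is a number of episodes $T\le(2S/r)^k$ with the following property. For every learner there are an instance with at most $S$ states, $A=2$, $L=k+1$, $E=0$ and $N_r=1$, and a history-dependent $\pi^\circ$, such that*
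$$\mathcal R_T(\pi^\circ)\ge\frac12\Big(\frac{r^2S}{16k^3}\Big)^{k/2}\sqrt T\qquad\text{under full feedback},$$
$$\mathcal R_T(\pi^\circ)\ge\frac15\Big(\frac{rS}{8k^2}\Big)^{k/2}\sqrt T\qquad\text{under bandit feedback}.$$

Fix $\gamma\in(0,\frac12]$ and take $k$ to be a large constant. Then regret $\mathrm{poly}(S,\log T)\sqrt T$ is impossible at $r=S^{-1/2+\gamma}$ under full feedback, and at $r=S^{-1+\gamma}$ under bandit feedback.

For large $r^2S$, the choice $k=\lfloor(r^2S/(16e))^{1/3}\rfloor$ gives a factor $\exp(\Omega((r^2S)^{1/3}))$. So the exponent in Theorem 4.1 is tight up to a constant.

**The Two Terms.** Against Markov comparators, exponential time suffices for $\mathrm{poly}(S)\sqrt T$ regret, so the remaining bounds must be computational. Below, $L$ is even. The parameters $T$, $N$, $m$ and $\epsilon$ are functions of $L$ computable in time $\mathrm{poly}(L)$, and $T\le\mathrm{poly}(L)$.

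We use the Learning Parity with Noise (LPN) assumption (Blum et al., 1993). Let $s\in\{0,1\}^k$ be uniform. A sample is $(v,\langle v,s\rangle\oplus\zeta)$, with $v$ uniform and $\zeta\sim\mathrm{Bernoulli}(1/4)$. The assumption is that no polynomial-time algorithm distinguishes polynomially many independent samples from uniform ones with non-negligible advantage.

**Theorem 6.2** (Diversity). *Assume LPN and let $1\le N\le T$. For all large $L$, every polynomial-time learner has regret $\Omega(L\sqrt{NT})$ against a Markov policy on some full-feedback instance with $S=\mathcal O(L)$, whose transitions are announced and take at most $N$ values.*

These instances have $V\le LN$. Hence an additive dependence on $V$ is impossible without a restriction such as low diversity.

**Theorem 6.3** (Surprise). *Assume $\mathsf{NP}\ne\mathsf{RP}$. There is an absolute constant $c>0$ such that the following holds for all $1\le m\le T$ and $\epsilon\in(0,1]$. For infinitely many $L$, every polynomial-time learner has regret against a Markov policy of at least*

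*(a) $cLE$ on some instance with $E=4m$;*

*(b) $cE$ on some instance with $E=2\epsilon m$ and $e_t\le2\epsilon$ for all $t$.*

*These instances have full feedback, $S=\mathcal O(L)$ and a constant forecast.*

Part (b) shows that forecasts are essential. The small perturbations that Theorem 4.1 handles for free cause linear regret when they arrive unannounced.

## 7 Related Works

**Adversarial and Corrupted Transitions.** The guarantees of Yu & Mannor (2009) and Jin et al. (2023) are linear in $T$ under a persistent perturbation. Wang et al. (2026) settle the minimax regret against history-dependent policies for unrestricted hidden transitions, and it is exponential in $L$.

The closest technique is that of Schlisselberg et al. (2026). For a fixed set of $\Lambda$ adversarial layers, they factor occupancies into a fixed part and an episode-dependent part, and obtain regret exponential in $\Lambda$. Identity (2) is a factorization of the same kind. Here every layer may change, and we avoid the exponential cost by truncating the expansion and learning each degree at its own rate. Their algorithms, unlike ours, need neither forecasts nor revealed transitions.

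**Non-Stationary RL.** Dynamic-regret bounds scale as $V^{1/3}T^{2/3}$, with changes of the losses also counted in the variation (Wei & Luo, 2021). We use a static comparator and leave the losses unrestricted.

**Online Learning Tools.** Step 3 is the Prod update of Cesa-Bianchi et al. (2007), combined with a multi-scale entropy (Bubeck et al., 2019). Hazan et al. (2012) also learn in a relaxed space and enforce only the constraints needed for the current prediction. Jacobsen et al. (2025) represent moving comparators as fixed vectors in a feature space.

**Hardness.** Theorem 6.2 combines the parity construction of Abbasi-Yadkori et al. (2013) with the block argument of Ben-David et al. (2009). Theorem 6.3 is a quantitative variant of the reductions of Even-Dar et al. (2004) and Liu et al. (2022).

## 8 Discussion and Conclusions

Under full feedback and the stated hardness assumptions, the worst-case regret of efficient learners at diversity $N$ and surprise $E\le T$ is $\widetilde\Theta(L\sqrt{NT}+LE)$. Neither the accumulated corruption nor the accumulated movement of the transitions has to appear in the bound.

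Several questions remain. The scale is proved optimal only against history-dependent comparators, and a larger one may be possible against Markov comparators. The running times are polynomials of high degree, and the bandit algorithm misses the critical scale by a factor $S^\delta$. Finally, we do not treat transitions that are never revealed.

## A Theoretical Analysis for the Indexes and the Lifting

**Proof of Lemma 3.1.** Store a revealed model whenever it is more than $r/2$ from all stored models. At most $N'$ models are stored. For $t\ge2$, move $\widehat P_t$ along the segment towards the nearest stored model until it is within $r/2$ of that model. The new forecasts, except the first, lie in at most $N'$ sets of diameter at most $r$. This gives $N_r\le N'+1$.

If $P_t$ is within $r/2$ of an already stored model, the forecast moves by at most $e_t$, so its error at most doubles. There are at most $N'$ other episodes, and each has error at most $2L$. ∎

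**Lemma A.1.** *For every policy $\pi$ and every $F\ge0$ on edges, $\sum_\tau\pi(\tau)F^\tau\le\prod_k\|F\|_{(k)}$.*

*Proof.* Fix the history up to a state $x$ of the last decision layer. Summing over the last action and next state gives $\sum_a\pi(a|\text{history})\sum_{x'}F(x,a,x')\le\|F\|_{(L-1)}$. Repeat this backwards through the layers. ∎

To obtain (1), replace $P$ by $P'$ one layer at a time. By Lemma A.1, the replacement in layer $k$ changes the law of the trajectory by at most $\|P-P'\|_{(k)}$ in $\ell_1$. Each trajectory visits $L$ pairs, which gives the factor $L$.

**Proof of Lemma 3.2.** Define
$$\theta^\pi(J,z):=\sum_{\tau\supseteq J,\ \tau\text{ visits }z}\pi(\tau)K^{\tau\setminus J}.$$
Expanding $P^\tau=\sum_{J\subseteq\tau}(P-K)^JK^{\tau\setminus J}$ gives (2). To see that $\theta^\pi(J,z)\le1$, apply Lemma A.1 with $F$ equal to the indicator of $J$ on the layers of $J$, and to $K$ elsewhere.

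For (3), summing over $z$ gives a factor $L$. Group the monomials by their set $I$ of layers, and apply Lemma A.1 with $F=f$ on $I$ and $F=K$ elsewhere. The left side of (3) is then at most
$$L\sum_{|I|=j}\prod_{k\in I}\|f\|_{(k)}\le L\frac{\|f\|^j}{j!}.\qquad∎$$

The last inequality also shows that $f^J\le\|f\|^j/j!$ for each monomial of degree $j$.

## B Theoretical Analysis with Full Feedback

Fix a comparator $\pi^\circ$ and a run of planned length $n$. Sums over $t$ range over the at most $n$ episodes of this run. Let $\theta^\circ$ be the restriction of $\theta^{\pi^\circ}$ to the degrees in $\mathcal D$, and set
$$u_t:=\Phi_t\theta_t,\qquad u_t^\circ:=\Phi_t\theta^\circ,\qquad\xi_t:=\varepsilon+Le_t .$$
The auxiliary lemmas in Section B.2 apply to both feedback models. They assume that in every episode of the run
$$L\sum_{j\notin\mathcal D}\frac{\|U_t\|^j}{j!}<\varepsilon . \tag{6}$$

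### B.1 Main Result

**Proof of Theorem 4.1.**

*Size.* If $j\in\mathcal D$, then $S^{2j/3}\le n$. There are at most $S^{3j}\le n^{9/2}$ monomials of that degree. Summing the geometric series gives $d\le2S^2n^{9/2}$. Hence Step 1 is an entropy projection of polynomial size.

*Truncation.* We have $\|U_t\|\le r$. If $j\notin\mathcal D$, then $b_j\le b_j\sqrt{a_j/n}$. Since $0\in\mathcal D$, the left side of (6) is at most $L(\Gamma-1)/\sqrt n<\varepsilon$.

*Descent.* Put $y_t(J,z)=\eta_{|J|}U_t^J\ell_t(z)$. For $|J|=j\in\mathcal D$ we have $|U_t^J|\le b_j$, so $|y_t|\le\eta_jb_j\le\frac12$. Apply Lemma B.2 with $\chi_t=1-y_t$, and use $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$. This gives
$$\sum_t\langle u_t-u_t^\circ,\ell_t\rangle\le\sum_{j\in\mathcal D}\frac{La_j\log d+1}{\eta_j}+\sum_t\sum_{J,z}\eta_{|J|}\theta^\circ(J,z)(U_t^J)^2 .$$
The first term is at most $2L\Gamma\sqrt n(\log d+1)$, by (5) and $a_j\ge1$.

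In the second term, bound one factor $|U_t^J|$ by $b_j$, and apply (3) with $f=|U_t|$ to the other. The result is at most $nL\sum_{j\in\mathcal D}\eta_jb_j^2\le\frac12L\Gamma\sqrt n$.

By Lemma B.1, passing from $u_t$ and $u_t^\circ$ to the true occupancies costs at most $2\sum_t\xi_t$. So the regret of the run is at most
$$L\Gamma\sqrt n\,(2\log d+5)+2L\sum_te_t . \tag{7}$$

*The constant.* Let $\rho=(r^2S)^{1/3}$. Since $r\le1$, we have $rS^{1/3}\le\rho$. Therefore
$$\Gamma\le\sum_j\Big(\frac{\rho^j}{j!}\Big)^{3/2}+\sum_j\frac{(rS^{1/3})^j}{j!}\le e^{3\rho/2}+e^\rho .$$
Summing (7) over all runs and using (4) proves the theorem. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1** (Truncation). *Assume (6). Then $\theta^\circ$ is feasible in every Step 1, and $\theta_t>0$ whenever $\widetilde\theta_t>0$. Moreover,*
$$\|u_t-q^{P_t,\pi_t}\|_1\le\xi_t,\qquad\|u_t^\circ-q^{P_t,\pi^\circ}\|_1\le\xi_t .$$

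*Proof.* By (2), by (3) with $f=|U_t|$, and by (6), we have $\|u_t^\circ-q^{\widehat P_t,\pi^\circ}\|_1<\varepsilon$. Since $q^{\widehat P_t,\pi^\circ}\in\Delta(\widehat P_t)$, the vector $\theta^\circ$ is feasible.

The inequality is strict, so some strictly positive vector is feasible too. The objective has slope $-\infty$ at a zero coordinate, so its minimizer is strictly positive.

Finally, $q_t=q^{\widehat P_t,\pi_t}$ and $\|u_t-q_t\|_1\le\varepsilon$. Both displayed bounds now follow from (1). ∎

**Lemma B.2** (Descent). *Assume (6), and let $\widetilde\theta_{t+1}=\theta_t\chi_t$ coordinatewise, with $\chi_t>0$. Then*
$$\sum_t\sum_{J,z}\frac{\big(\theta_t(1-\chi_t)+\theta^\circ\log\chi_t\big)(J,z)}{\eta_{|J|}}\le\sum_{j\in\mathcal D}\frac1{\eta_j}\Big(L\frac{S^j}{j!}\log d+1\Big).$$

*Proof.* The term for episode $t$ equals $D(\theta^\circ,\theta_t)-D(\theta^\circ,\widetilde\theta_{t+1})$. The feasible vectors in Step 1 form a closed convex set containing $\theta^\circ$. The Pythagorean inequality for Bregman projections therefore gives $D(\theta^\circ,\theta_t)\le D(\theta^\circ,\widetilde\theta_t)$. So the sum telescopes to at most $D(\theta^\circ,\widetilde\theta_1)$.

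Since $\theta^\circ\le1$, a coordinate of degree $j$ contributes at most $(\theta^\circ(J,z)\log d+1/d)/\eta_j$ to this divergence. Apply (3) with $f\equiv1$, for which $\|f\|\le S$. ∎

## C Theoretical Analysis with Bandit Feedback

**Proof of Theorem 5.1.** We keep the notation of Appendix B. The partition into runs does not depend on the learner's randomness.

*Size and truncation.* Degrees in $\mathcal D$ satisfy $S^{3j}\le n^{3/\delta}$, so $d\le2S^2n^{3/\delta}$. Each entry of $\widehat P_t$ is within $r$ of the corresponding entry of $P^0$. Hence $0\le U_t\le2r$ entrywise, and $\|U_t\|\le2rS=S^{-\delta}$. The left side of (6) is at most $(e-1)L/n<\varepsilon$. Note also that $u_t,u_t^\circ\ge0$.

*Descent.* Apply Lemma B.2 with $\chi_t=e^{-y_t}$, where $y_t(J,z)=\eta_{|J|}U_t^J\widehat\ell_t(z)\ge0$. Since $2rS\le1$ and $2r\le\frac12$, its right side is at most $(eL\log d+2)/\eta$. Using $1-e^{-y}\ge y-y^2/2$ and $\eta_{|J|}U_t^J\le\eta$, we obtain
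$$\sum_t\langle u_t-u_t^\circ,\widehat\ell_t\rangle\le\frac{eL\log d+2}{\eta}+\frac\eta2\sum_t\langle u_t,\widehat\ell_t^{\,2}\rangle . \tag{8}$$

*Estimation.* Write $p_t=q^{P_t,\pi_t}$, and let $\mathbb E_t$ condition on the past. Coordinatewise,
$$0\le\ell_t-\mathbb E_t\widehat\ell_t\le\frac{\eta}{p_t+\eta},\qquad\mathbb E_t\widehat\ell_t^{\,2}\le\frac1{p_t+\eta}.$$
Lemma B.1 gives
$$\sum_z\frac{\eta\,u_t(z)}{p_t(z)+\eta}\le\eta|\mathcal Z|+\|u_t-p_t\|_1\le\eta|\mathcal Z|+\xi_t .$$
This bounds both the bias $\langle u_t,\ell_t-\mathbb E_t\widehat\ell_t\rangle$ and the quantity $\eta\,\mathbb E_t\langle u_t,\widehat\ell_t^{\,2}\rangle$. The comparator's bias $\langle u_t^\circ,\mathbb E_t\widehat\ell_t-\ell_t\rangle$ is nonpositive.

Take expectations in (8), and add $2\sum_t\xi_t$ to pass to the true occupancies. The regret of the run is at most
$$\frac{eL\log d+2}{\eta}+\frac32\eta|\mathcal Z|n+\frac72\sum_t\xi_t\le\mathcal O\Big(\sqrt{L|\mathcal Z|n(1+\log d)}\Big)+\frac72L\sum_te_t .$$
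Here we used $n\varepsilon=2L$ and $L\le|\mathcal Z|$. Summing over the runs with (4) completes the proof. ∎

## D Proofs of the Lower Bounds

In each proof we draw the instance at random. Some fixed instance then attains at least the average regret.

**Proof of Theorem 6.1.** Let $M=\lfloor S/(2k)\rfloor\ge S/(4k)$, $\beta=r/(2k)$ and $p=\beta^k$. Each of the layers $1,\dots,k$ has $M$ live states and one dead state. The total number of states is $k(M+1)+2\le S$.

For $v\in\{1,\dots,M\}^k$, define $P^v$ as follows. From $x_0$ or a live state, the process enters live state $v_i$ of the next layer $i\le k$ with probability $\beta$, and otherwise enters the dead state. Dead states lead to dead states, layer $k$ leads to $x_L$, and actions do not affect transitions. Any two such models are within distance $2k\beta=r$. We announce the transitions, so $E=0$ and $N_r=1$.

Draw independent uniform actions $s_v$. In an episode with model $P^v$, the only loss is a unit loss for playing an action other than $s_v$ at a live state of layer $k$. Such a state is reached with probability $p$, and the history then determines $v$. So some history-dependent comparator has zero loss.

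Under full feedback, present each $v$ once, so that $T=M^k$. Any learner has expected loss
$$\frac{pT}{2}=\frac12(\beta^2M)^{k/2}\sqrt T .$$

Under bandit feedback, present each $v$ for $\lceil1/p\rceil$ episodes, so that $T\le2M^k/p\le(2S/r)^k$. During these episodes, the learner reaches a live state of layer $k$ with probability at least $1-1/e$. On its first arrival it has no information about $s_v$. Its expected total loss is therefore at least
$$\frac{1-1/e}{2}M^k\ge\frac15(\beta M)^{k/2}\sqrt T .$$
Substituting $\beta$ and the lower bound on $M$ gives both claims. ∎

**Proof of Theorem 6.2.** Let $L=2k$. The state carries one bit $b$, initially $0$. For $v\in\{0,1\}^k$, the model $P^v$ updates $b\leftarrow b\oplus av_i$ when action $a\in\{0,1\}$ is played in layer $i<k$. In layers $k,\dots,L-1$ the bit is frozen and the loss is $(1-\sigma_t(-1)^b)/2$, for a sign $\sigma_t$. All other losses vanish.

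Let $h\ge T/(3N)$ be the largest odd integer at most $T/N$. Given $N$ samples $(v,y)$, use each for a block of $h$ episodes with model $P^v$. Draw the signs of the block uniformly, conditioned on their majority being $(-1)^y$. Leftover episodes keep the last model and have zero loss.

If the samples are uniform, the signs are independent, uniform, and independent of the models. The bit is fixed before $\sigma_t$ is observed, so the learner's expected total loss is $kNh/2$. Under LPN samples, it differs from this value by a negligible amount. Otherwise, simulating the learner and accepting with probability equal to its total loss divided by $LT$ would distinguish the two cases.

Under LPN samples, consider the Markov policy that plays $s_i$ in layer $i$. Its final bit equals $y$ with probability $3/4$. The absolute value of the sum of signs in a block is independent of this event, and has mean at least $\sqrt{h/2}$ by Khintchine's inequality. The expected loss of this policy is thus at most
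$$\frac{kNh}{2}-\frac{kN}{4}\sqrt{h/2}.$$
The gap is $\Omega(L\sqrt{NT})$. ∎

**Proof of Theorem 6.3.** Let $\mathrm{cut}(a)$ be the fraction of edges of a graph that are cut by a sign vector $a$. By the hardness of approximating Max-Cut (Håstad, 2001), there is a constant $\alpha>0$ such that finding $a$ with $\mathrm{cut}(a)\ge\max\mathrm{cut}-\alpha$ is NP-hard.

Take a graph on $\{0,\dots,k-1\}$ and let $L=2k$. The MDP has actions $\pm1$ and three tracks, called live, safe and penalty. It starts on the live track. The forecast is the model that never changes track.

In each of the first $m$ episodes, independently draw a uniform graph edge $i<j$ and a uniform sign $\sigma$, and modify the forecast as below. Later episodes follow the forecast. Unspecified losses are zero.

*(a)* At the live state of layer $i$, action $-\sigma$ leads to the safe track. At the live state of layer $j$, action $\sigma$ leads to the penalty track. Each penalty state in the last $k$ decision layers has loss $1$. Then $e_t=4$. Playing the string $a$ on the live track has expected loss
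$$k\Pr[a_i=a_j=\sigma]=\frac k2\big(1-\mathrm{cut}(a)\big).$$

*(b)* At the live state of layer $i$, action $-\sigma$ leads to the safe track with probability $\epsilon$. In layer $j$, action $a$ has loss $(1+\sigma a)/2$ at the live state, and loss $1/2$ at the safe state. Then $e_t=2\epsilon$. Playing the string $a$ has expected loss
$$\frac12+\frac12\,\mathbb E\Big[\sigma a_j\Big(1-\epsilon\frac{1-\sigma a_i}{2}\Big)\Big]=\frac12+\frac\epsilon4\big(1-2\,\mathrm{cut}(a)\big).$$

Fix the learner's past and its internal randomness. Feeding it an all-live history with zero losses produces, in polynomial time, a string $a^t\in\{\pm1\}^k$. This string is independent of the current $(i,j,\sigma)$. The learner follows $a^t$ until it leaves the live track or has acted in layer $j$, and its later actions do not affect the loss.

Compare the learner with the Markov policy that plays a maximum cut. Regret at most $cLE$ in (a), or at most $cE$ in (b), implies
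$$\frac1m\sum_{t\le m}\mathbb E\big[\max\mathrm{cut}-\mathrm{cut}(a^t)\big]\le16c .$$
Take $c=\alpha/32$. By Markov's inequality, the string of a uniformly random episode $t\le m$ is then within $\alpha$ of optimal with probability at least $1/2$. Cut values can be verified in polynomial time. So if either regret bound held for all large $L$, we would have $\mathsf{NP}=\mathsf{RP}$. ∎
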